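# Storage capacity of place cells in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of place cells can hold many spatial maps in the same synapses. We ask how this number depends on the dimension of the environment, in the Battaglia–Treves network with binary neurons and maps on the sphere $S^{d-1}$. Without assuming replica symmetry, we prove that the critical load is asymptotic to $a_c/d^3$. We give $a_c$ explicitly, as a function of the inhibition at zero noise and as a function of the noise at balanced inhibition. For the noiseless balanced network,
$$a_c=\frac4{27}\max_{0\le q\le1}\frac{q^3}{\pi-\arccos q}=0.04798\ldots$$
The replica-symmetric equations allow at most $4/(27\pi)=0.04715\ldots$, so the network retrieves at loads where they predict that it cannot. We also show that the best inhibition lies strictly above balance. The absence of retrieval is proved through an exact sum rule, which gives explicit bounds in every dimension. On the circle, the balanced network cannot retrieve above load $1/\pi^3$, whatever the noise.

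## 1 Introduction

A hippocampal place cell fires when the animal occupies a particular region, and the same cells are rearranged to chart each new environment. Battaglia and Treves [1] modelled this by a continuous-attractor network whose couplings superpose many independent charts. Centonze, Treves, Agliari and Barra [2] studied a version with $N$ binary neurons, a global inhibition $\lambda$, and $\alpha N$ charts on $S^{d-1}$. Assuming replica symmetry (RS), they obtained self-consistency equations for every $d$ and solved them numerically on the circle. They found a maximal load $\alpha_c\approx0.0078$, attained at $\lambda\approx1.06$.

The capacity is reported to decrease with the dimension [3], and this has motivated dense variants of the model [4]. We know of no result on the rate of decrease, and of no determination of this capacity that dispenses with replica symmetry. So we ask: *how many charts can the network retrieve when $d$ is large?*

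A retrieved chart exerts a field of order $1/d$ on a neuron, and the other charts add a crosstalk of order $\sqrt{\alpha/d}$. This suggests $\alpha_c\asymp1/d$, which is also the replica prediction for Hopfield networks with $d$-dimensional spins [5]. The true order is $d^{-3}$. A coordinate of a high-dimensional sphere is almost Gaussian, so a pure chart is favoured over a mixture of charts only by a relative amount $1/d$. This gain competes with the ground-state energy of a spherical spin glass formed by the other charts, which has relative size $\sqrt{\alpha d}$. That spin glass can be solved explicitly, including where it has full replica symmetry breaking.

For the Hopfield model, retrieval at small load was proved by Newman [6], and the effect of symmetry breaking on the capacity was estimated with replicas by Steffan and Kühn [7]. Its limiting free energy has recently been identified [8], and a numerical solution gives a capacity $0.138198$, against the RS value $0.137906$ [9]. For place cells in high dimension we obtain the corresponding constant in closed form, and prove that it exceeds the RS value.

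Several ingredients have precedents. Replica computations show that capacity is lost as patterns become Gaussian [10], and that a quartic term restores retrieval in spherical networks [11]. The replacement of many weak constraints by a Gaussian spin glass follows work on sparse optimization problems [12, 13]. We isolate finitely many condensed charts in the way [8] isolates patterns, and we use the ground-state formula of Chen and Sen [14].

Sec. 2 defines the model and states the results. Sec. 3 proves them, through a sum rule (Sec. 3.1) and an expansion in the dimension (Sec. 3.2), which are combined in Sec. 3.3. Sec. 4 concludes. Apps. A and B contain two auxiliary proofs, and App. C treats the RS equations.

## 2 The model: from definitions to the critical storage

### 2.1 Cost function, chart cells and retrieval

**Definition 1** (Cost function). Let $d\ge2$, $\alpha>0$ and $K=\lceil\alpha N\rceil$. Let $\eta_i^\mu$, for $i\le N$ and $\mu\le K$, be independent and uniform on $S^{d-1}$. For $s\in\{0,1\}^N$ set
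$$H_N(s)=-\frac N2\sum_{\mu=1}^K|x_\mu|^2+\frac{N(\lambda-1)}2m^2,\qquad x_\mu=\frac1N\sum_i\eta_i^\mu s_i,\qquad m=\frac1N\sum_is_i .$$

Linearizing $|x_1|^2$ by a Gaussian integral introduces the hidden *chart cell* of [2]. We fix its value at $\bar xe$, with $e$ a unit vector, and sum over the neurons.

**Definition 2** (Potential). At inverse noise $\beta$, let
$$V_N(\bar x)=-\frac{\bar x^2}2+\frac1{\beta N}\mathbb E\ln\sum_s\exp\beta N\Big(\bar x\,e\cdot x_1+\frac12\sum_{\mu\ge2}|x_\mu|^2-\frac{\lambda-1}2m^2\Big).$$
For $\beta=\infty$ we take the limit at fixed $N$.

Up to normalization, $\beta NV_N$ is the quenched log-density of the chart cell. The equation $V_N'=0$ is the exact self-consistency equation for $\bar x$, whose RS form is solved in [2].

**Definition 3** (Retrieval and capacity). The network *retrieves* if, for some $0\le\bar x<\bar x'$,
$$\limsup_{N\to\infty}\,[V_N(\bar x')-V_N(\bar x)]>0 .$$
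The capacity $\alpha_c(d,\beta,\lambda)$ is the supremum of the loads at which this happens, and is zero if there are none.

Thus retrieval means that an extensive free-energy barrier keeps the chart cell from relaxing to zero. This is the spinodal criterion used in [9]. We impose no minimal overlap and no minimal barrier per neuron.

### 2.2 Control parameters and limiting observables

The appropriate control parameters are
$$a=\alpha d^3,\qquad\tau=d/\beta,\qquad\ell=d(\lambda-1).$$
We consider two regimes:

- **(I)** no noise: $\tau=0$ and $\ell\ge0$;
- **(II)** balanced inhibition: $0<\tau<1/4$ and $\ell=0$.

Let $G,G_q$ be standard Gaussians with correlation $q$, and let $\varphi$ and $\bar\Phi$ be the Gaussian density and tail. Put $f(x)=\tau\ln(1+e^{x/\tau})$, with $f(x)=x_+$ at $\tau=0$, and
$$\Psi(u)=-\frac u2+\min_{\mathsf m\in[0,1]}\Big[\mathbb Ef(\sqrt u\,G-\ell\mathsf m)+\frac\ell2\mathsf m^2\Big],\qquad u\ge0.\tag{1}$$

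**Definition 4** (Limiting observables). Let $R^2$ maximize $\Psi$, and let $b=\ell\mathsf m$ at the corresponding minimizer. Set $F(x)=f(Rx-b)/R$ and
$$m_*=\mathbb EF'(G),\qquad k=\mathbb E[(3G-G^3)F'(G)],\qquad Q(q)=\mathbb E[F'(G)F'(G_q)].$$

Here $F'$ is the firing probability of a neuron in a normalized field, and $m_*$ is the mean activity. The function $Q$ is the overlap of two states whose fields have correlation $q$. By Hermite expansion it is a power series with nonnegative coefficients, with constant term $m_*^2$ and cubic coefficient $k^2/6$. The next lemma, proved in App. A, justifies the definition.

**Lemma 1.** In both regimes $\Psi$ is strictly concave and $R>0$. In regime (II), $k>0$. Whenever $k>0$, the function $(Q')^{-1/2}$ is concave on the interval $\{q\in[0,1):qQ'(q)\ge Q(q)\}$.

### 2.3 Phase diagram in high dimension

**Theorem 1** (Critical storage). Fix $(\tau,\ell)$ in regime (I) or (II), and let
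$$a_c=\frac4{27}\,(k_+)^2\max_{0\le q\le1}\frac{q^3}{Q(q)}.\tag{2}$$
For every $\delta>0$ and all sufficiently large $d$, the network retrieves at every load with $0<\alpha d^3\le a_c-\delta$, and at no load with $\alpha d^3\ge a_c+\delta$. In particular,
$$\lim_{d\to\infty}d^3\,\alpha_c\big(d,\ d/\tau,\ 1+\ell/d\big)=a_c .$$

**Corollary 1** (Role of inhibition). In regime (I), let $\vartheta\ge0$ solve $\vartheta\varphi(\vartheta)=\ell\,\bar\Phi(\vartheta)$. Then
$$a_c=\frac4{27}\,(1-\vartheta^2)_+^2\,\varphi(\vartheta)^2\max_{0\le q\le1}\frac{q^3}{\mathbb P(G>\vartheta,\ G_q>\vartheta)} .$$
This is positive exactly when $\ell<\varphi(1)/\bar\Phi(1)=1.525\ldots$, and its maximum is attained at a strictly positive $\ell$. At $\ell=0$ it is the constant in the abstract.

*Proof.* By App. A, $F'(x)=\mathbf 1_{x>\vartheta}$, so $k=(1-\vartheta^2)\varphi(\vartheta)$. At $\vartheta=0$ we have $Q(q)=(\pi-\arccos q)/2\pi$, $\partial_\vartheta k=0$ and $\partial_\vartheta Q=-\varphi(0)<0$. Hence $a_c$ is larger for small $\ell>0$ than at $\ell=0$. ∎

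**Corollary 2** (Failure of replica symmetry). Let $\beta=\infty$ and $\lambda=1$, and let $I$ be a compact subset of the nonempty interval $(\frac4{27\pi},a_c)$. For large $d$ and $\alpha d^3\in I$, the network retrieves, although the RS equations of [2] have no solution with $\bar x\ne0$.

The proof is in App. C. The order $d^{-3}$ also holds without passing to a limit.

**Theorem 2** (Every dimension). Let $t$ be a coordinate of a uniform point on $\sqrt d\,S^{d-1}$. For all $d\ge2$, $\beta\in(0,\infty]$ and $\lambda\le1$,
$$\alpha_c(d,\beta,\lambda)\le\frac{(\mathbb E|1-t^2|)^2}{2\pi\,d(d-1)^2}\le\frac1{\pi d^3}.$$
For $d=2$ the first bound is $1/\pi^3\approx0.032$. Conversely, $\alpha_c(d,\infty,1)\ge c/d^3$ for an absolute constant $c>0$.

**Remark 1.** Numerically, the constant in Corollary 1 peaks at $\ell\approx0.137$, where $a_c\approx0.051$. Setting $d=2$, far outside the asymptotic range, gives $\lambda\approx1.07$ and $\alpha_c\approx0.0064$. These are close to the values $1.06$ and $0.0078$ of [2].

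## 3 Sum rules and interpolation for place cells

Put $\gamma=\alpha d$ and $M=(K-1)d$, and define
$$t_i=\sqrt d\,e\cdot\eta_i^1,\qquad\xi_i=\sqrt d\,(\eta_i^2,\dots,\eta_i^K)\in\mathbb R^M,\qquad y_i=(t_i,\xi_i),$$
$$X=\frac1N\sum_i\xi_is_i,\qquad\bar\xi=\frac1N\sum_i\xi_i,\qquad Y=X\cdot\bar\xi,\qquad g_i=\frac1{N\sqrt\gamma}\sum_{j\ne i}\xi_i\cdot\xi_j .$$
As $N\to\infty$, we have $|\bar\xi|^2\to\gamma$ in probability and $\mathbb Eg_i^2\to1$, and $g_i$ becomes standard Gaussian. The rescaled potential is
$$\mathcal V_N(r):=d\,V_N(r/\sqrt d)=-\frac{r^2}2+\frac\tau N\mathbb E\ln\sum_se^{N\mathcal E_r(s)/\tau},\qquad\mathcal E_r=\frac rN\sum_it_is_i+\frac{|X|^2}2-\frac\ell2m^2 .$$
It differs from its noiseless value by at most $\tau\ln2$. Therefore **retrieval at $\tau=0$ implies retrieval at all sufficiently small $\tau>0$.**

We use four standard facts [15, 16]. Let $\xi$ be uniform on $\sqrt d\,S^{d-1}$, with first coordinate $t$.

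**(F1)** We have $\mathbb Ee^{v\cdot\xi}\le e^{|v|^2/2}$. Products of these spheres satisfy the Poincaré inequality and Gaussian concentration with absolute constants. Writing $\xi=\sqrt d\,\mathbf G/|\mathbf G|$ with $\mathbf G$ standard Gaussian gives $\mathbb E(v\cdot(\xi-\mathbf G))^2\le2|v|^2/d$.

**(F2)** The norm $\Gamma$ of $\frac1N\sum_iy_iy_i^{\mathsf T}$ satisfies $\mathbb P(\Gamma>C(1+\gamma+u))\le2e^{-Nu}$. Also $|X|^2\le\Gamma m$ and $|\bar\xi|^2\le\Gamma$.

**(F3)** For Lipschitz $\psi$, let
$$Z_\psi(w,b')=\frac1N\sum_i\big[\psi(y_i\cdot w-b')-\mathbb E\psi(y_i\cdot w-b')\big].$$
On a ball of fixed radius, Dudley's bound gives $\sup|Z_\psi|\le C\sqrt\gamma$, and an oscillation of at most $C\sqrt{\gamma\delta}$ over distances $\delta$. Both hold in expectation and with probability tending to one. The constant depends only on the radius and the Lipschitz constant.

**(F4)** Integration by parts on the sphere gives $\mathbb E[\xi\psi(\xi)]=\mathbb E[\Pi(\xi)\nabla\psi(\xi)]$ and $\mathbb E[t\psi(t)]=\mathbb E[T(t)\psi'(t)]$, where
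$$\Pi(\xi)=\frac{dI-\xi\xi^{\mathsf T}}{d-1},\qquad T(t)=1+\frac{1-t^2}{d-1}.$$
Moreover $\mathbb E\Pi=I$ and $\|\Pi-I\|\le1$.

### 3.1 A sum rule in every dimension

Because the neurons take the values $0$ and $1$, the stored charts exert a frozen random field on neuron $i$, proportional to $g_i$. We compare the response to this field with the response to the signal $t_i$. As in [2], $\omega$ denotes a Gibbs average and $\langle\cdot\rangle=\mathbb E\,\omega(\cdot)$.

**Proposition 1** (Sum rule). Let $d\ge2$, $\tau>0$ and $\ell\in\mathbb R$, and suppose that the network retrieves. Then there are $r\in(0,1)$, a subsequence of sizes $N$, and Gibbs weights $\exp(N\mathcal E_r/\tau+\Delta_N)$ with $\mathbb E\max_s|\Delta_N|=o(N)$, for which the following hold.

1. Under $\langle\cdot\rangle$, $m\to\bar m>0$ and $Y\to A>0$ in probability. If $\ell\le0$, then $\bar m\ge1/2$.
2. The limit $B=\lim\big\langle\frac1N\sum_i(1-t_i^2)g_is_i\big\rangle$ exists, and
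$$(d-1)\sqrt\gamma\;\bar m<B\le\frac{\mathbb E|1-t^2|}{\sqrt{8\pi}}.\tag{3}$$

*Proof.* **Step 1: concentration.** We use the usual perturbation argument [17]. Add $N^{3/4}(\theta_1Y+\theta_2m)$ to the exponent, with $\theta\in[0,1]^2$. This changes $\mathcal V_N$ by $o(1)$.

The log-partition function is convex in $\theta_1$, with derivative $N^{3/4}\omega(Y)$, and $|Y|\le\Gamma$. Integrating its second derivative gives $\int\mathbb E\operatorname{Var}_\omega(Y)\,d\theta_1=O(N^{-3/4})$. By (F1) and (F2) its variance over the disorder is $O(N)$. Comparing its derivative with difference quotients of step $\delta$ therefore gives
$$\int\mathbb E|\omega(Y)-\langle Y\rangle|\,d\theta_1\le C(\delta+N^{-1/4}/\delta).$$
The same estimates hold for $m$, and all are uniform for bounded $r$.

The $r$-derivative of the perturbed potential is $\mathcal X-r$, where $\mathcal X=\langle t_1s_1\rangle\le1$. By retrieval, along a subsequence, $\mathcal X-r$ exceeds a positive constant on a bounded set of $(r,\theta)$ whose measure is bounded below. In this set we can choose $(r_N,\theta_N)$ at which $Y$ and $m$ concentrate. Along a further subsequence, $r_N\to r$ and the averages above converge. We keep the letter $\mathcal X$ for its limit, so that $0\le r<\mathcal X\le1$.

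**Step 2: removing a neuron.** Let primes denote quantities from which neuron 1 is omitted, keeping the normalization $1/N$. In particular, $\omega'$ does not depend on $(t_1,\xi_1)$. The full weight is the primed weight times $e^{(s_1U+\varepsilon)/\tau}$, where
$$U=rt_1+\xi_1\cdot X'+\frac\gamma2-\ell\bar m,\qquad|\varepsilon|\le|\ell|\,|m'-\bar m|+o(1)\big(1+|\xi_1\cdot X'|+|\xi_1\cdot\bar\xi'|\big).$$
By (F1) and (F2), every exponential moment of $\xi_1\cdot X'$ and of $\xi_1\cdot\bar\xi'$ under $\mathbb E\omega'$ stays bounded as $N\to\infty$. So the joint laws of the disorder and $(s_i)_{i\ge2}$ under $\mathbb E\omega$ and $\mathbb E\omega'$ have mutual densities bounded in every $L^p$.

It follows that $m'\to\bar m$ and $Y'\to A$ in probability under $\mathbb E\omega'$ as well. Hence $\varepsilon$ can be dropped, at a cost $o(1)$, in all the averages below. Set
$$W=\omega'(e^{U/\tau}),\qquad p=\frac W{1+W}.$$
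By symmetry among the neurons,
$$\mathbb Ep\to\bar m,\quad\mathbb E[t_1p]\to\mathcal X,\quad\sqrt\gamma\,\mathbb E[g_1p]\to A-\gamma\bar m,\quad\mathbb E[(1-t_1^2)g_1p]\to B.\tag{4}$$

**Step 3: positivity.** Jensen's inequality gives $\tau\ln W\ge\omega'(U)$. The right side is $\gamma/2-\ell\bar m$ plus a symmetric random variable. Thus $\bar m>0$, and $\bar m\ge1/2$ if $\ell\le0$.

By symmetry again, $\langle Y\rangle=\langle\xi_1\cdot X\rangle$. Consequently
$$A-\gamma\bar m=\lim\mathbb E\,\frac{\omega'\big(\xi_1\cdot X'\,(1+e^{U/\tau})\big)}{1+W}\ \ge\ \lim\mathbb E\,\omega'(\xi_1\cdot X')=0 .$$
The inequality holds because $1+e^{U/\tau}$ is an increasing function of $\xi_1\cdot X'$. So $A>0$.

**Step 4: two integrations by parts.** Applying (F4) to $t_1$ gives
$$\mathbb E[t_1p]=\frac r\tau\,\mathbb E[T(t_1)\,p(1-p)].$$
Let $\Pi_1$ be the block-diagonal matrix with blocks $\Pi(\xi_1^\mu)$. Applying (F4) to $\xi_1$ gives
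$$\sqrt\gamma\,\mathbb E[T(t_1)g_1p]=\frac1\tau\,\mathbb E\Big[T(t_1)\frac{\omega'(\bar\xi'\cdot\Pi_1X'\;e^{U/\tau})}{(1+W)^2}\Big].$$
Given the primed variables, $\bar\xi'\cdot\Pi_1X'$ has mean $Y'$ and variance at most $|X'|^2\max_\mu|\bar\xi'_\mu|^2$, which tends to zero in probability. It also has bounded moments, so it converges to $A$ in every $L^p$. The right side is therefore $\frac A\tau\mathbb E[T(t_1)p(1-p)]+o(1)$.

Combining the two identities with (4) yields the sum rule
$$A\,(\mathcal X-r)=r\Big(\frac{\sqrt\gamma\,B}{d-1}-\gamma\bar m\Big).$$
The left side is positive. This proves $r>0$ and the first inequality in (3).

For the second, fix all variables except $t_1$. Then $p$ is a nondecreasing function of $t_1$ with values in $[0,1]$, so
$$|\mathbb E_{t_1}(1-t_1^2)p|\le\sup_u|\mathbb E(1-t^2)\mathbf 1_{t>u}|=\tfrac14\,\mathbb E|1-t^2| .$$
Finally, $g_1$ is independent of $t_1$ and $\mathbb E|g_1|\to\sqrt{2/\pi}$. ∎

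*Proof of Theorem 2.* The first upper bound follows from (3) and $\bar m\ge1/2$. For the second, use $(\mathbb E|1-t^2|)^2\le\operatorname{Var}(t^2)=2(d-1)/(d+2)$ and $(d-1)(d+2)\ge d^2$. On the circle, $\mathbb E|1-t^2|=2/\pi$.

For the lower bound take $\tau=\ell=0$ and $\gamma\le1$. Then
$$\mathcal V_N(r)=\mathbb E\max_z\Big[-\frac{r^2+|z|^2}2+\frac1N\sum_i(rt_i+\xi_i\cdot z)_+\Big],$$
and maximizers satisfy $|z|^2\le\Gamma$. By (F2) and (F3), replacing the bracket by its mean costs $O(\sqrt\gamma)$.

Put $c_0=\mathbb Et_+\in[1/\sqrt{12},1/2]$, $S'=\sum_{\mu\ge2}|z_\mu|\eta_1^\mu$ and $S=r\eta_1^1+S'$. By rotation invariance that mean is
$$-\tfrac12\mathbb E|S|^2+c_0\,\mathbb E|S|=\tfrac12c_0^2-\tfrac12\mathbb E(|S|-c_0)^2 .$$
It equals $c_0^2/2$ at $r=c_0$, $z=0$.

Now take $r=c_0/2$ and condition on $S'$. If $|S'|\notin[c_0/4,2c_0]$, then $||S|-c_0|\ge c_0/4$. Otherwise $|S|+c_0\le7c_0/2$, and $|S|^2$ has conditional variance $4r^2|S'|^2/d\ge c_0^4/(16d)$. Hence $\mathbb E(|S|-c_0)^2\ge c_0^2/(196d)$ for every $z$. For large $N$ this gives
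$$\mathcal V_N(c_0)-\mathcal V_N(c_0/2)\ge\frac{c_0^2}{392\,d}-C\sqrt\gamma,$$
which is positive when $\alpha d^3$ is below an absolute constant. ∎

### 3.2 The potential in the high-dimensional regime

Fix $(\tau,\ell)$ as in Theorem 1. Consider a sequence $d\to\infty$ along which $\gamma d^2\to a\in[0,\infty)$ and $r$ converges. In regime (I) we also allow a noise $\tau_d\le d^{-2}$, which changes $f$ by $o(1/d)$.

From now on, $o(\cdot)$ refers to $d\to\infty$, taken after $N\to\infty$. Bounds on random quantities hold with probability tending to one as $N\to\infty$.

For $z\in\mathbb R^M$ write $w=(r,z)$. Its blocks are $w_1=r$ and $w_\mu=z_\mu$ for $\mu\ge2$. Define
$$\Lambda(z)=-\frac{|w|^2}2+\min_{\mathsf m\in[0,1]}\Big[\frac1N\sum_if(y_i\cdot w-\ell\mathsf m)+\frac\ell2\mathsf m^2\Big],$$
and let $\mathsf m_z$ be a minimizer. The chart cells $z$ have only about $\gamma N$ coordinates, so their entropy is negligible on the scale $1/d$.

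**Lemma 2.** We have $\mathcal V_N(r)=\mathbb E\max\Lambda+o(1/d)$. At positive noise, draw $s$ with weights $e^{N\mathcal E_r/\tau}$, and then draw $z\sim\mathcal N(X,\tau I/N)$. Then:

1. $\Lambda(z)\ge\max\Lambda-o(1/d)$, except on an event whose Gibbs probability is exponentially small in $N$.
2. Given $z$, the law of $s$ has density at most $e^{\ell/(8\tau)}$ with respect to independent Bernoulli variables with means $f'(y_i\cdot w-\ell\mathsf m_z)$.

*Proof.* Suppose first that the noise is positive, and write $-m^2=-2\mathsf m_zm+\mathsf m_z^2-(m-\mathsf m_z)^2$. The conditional law of $s$ is then the stated product law, tilted by $e^{-N\ell(m-\mathsf m_z)^2/(2\tau)}$. For $\ell>0$, stationarity says that $\mathsf m_z$ is the mean of $m$ under the product law. By Jensen's inequality the tilt has expectation in $[e^{-\ell/(8\tau)},1]$. This proves item 2.

It also shows that, within the same factor,
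$$e^{-Nr^2/(2\tau)}\sum_se^{N\mathcal E_r/\tau}\quad\text{equals}\quad\Big(\frac N{2\pi\tau}\Big)^{M/2}\int e^{N\Lambda(z)/\tau}\,dz ,$$
and that the integrand gives the law of $z$.

The function $\Lambda+|z|^2/2$ is convex. At a maximizer $z_*$ this implies $\Lambda(z)\ge\Lambda(z_*)-|z-z_*|^2/2$. The normalized integral is thus at least $e^{N\max\Lambda/\tau}$.

In the other direction, $\Lambda\le C(1+\Gamma)-|z|^2/4$ and $\max\Lambda\ge-r^2/2$. Split $\Lambda=(1-\gamma)\Lambda+\gamma\Lambda$ and apply the quadratic bound to the second term. The set $\{\Lambda\le\max\Lambda-\delta\}$ then contributes at most
$$\exp\frac N\tau\Big[\max\Lambda-(1-\gamma)\delta+C(1+\Gamma)\gamma\ln\frac1\gamma\Big].$$
Since $\gamma\ln(1/\gamma)=o(d^{-3/2})$, the choices $\delta=0$ and $\delta=d^{-3/2}$ prove the formula for $\mathcal V_N$ and item 1. The noiseless formula follows by letting $\tau\to0$. ∎

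Next put
$$D(w,b')=\frac1N\sum_if(y_i\cdot w-b')-\mathbb Ef(|w|G-b').$$
Then $\Lambda(z)$ is the expression (1) for $\Psi(|w|^2)$, with $D(w,\ell\mathsf m)$ added inside the minimum. By (F1) and (F3), $D=o(1)$ uniformly on bounded sets. Recall that $\Psi$ is strictly concave, and note that the minimization in (1) is strongly convex when $\ell>0$. Therefore
$$\begin{aligned}\Lambda(z)\ge\max\Lambda-o(1)\ &\Longrightarrow\ |w|=\max(R,r)+o(1),\\ |w|=R+o(1)\ &\Longrightarrow\ \ell\mathsf m_z=b+o(1).\end{aligned}\tag{5}$$

At leading order only the length of $w$ is determined. Its direction is decided by the mean of $D$ and by the fluctuation of $D$, which we treat in turn.

**Lemma 3** (Gain of a pure chart). Uniformly for $|w|$ in a compact subset of $(0,\infty)$ and $b'$ bounded,
$$\mathbb ED(w,b')=-\frac1{4d}\Big(\sum_\mu|w_\mu|^4\Big)\,\partial_{b'}^4\,\mathbb Ef(|w|G-b')+o(1/d).$$

*Proof.* The variable $y_1\cdot w$ has the law of $S=\sum_\mu|w_\mu|t^\mu$, where the $t^\mu$ are independent copies of $t$. Let $f_v(x)=\mathbb Ef(x+\sqrt{1-v}\,|w|G-b')$. Differentiate $\mathbb Ef_v(\sqrt v\,S)$ in $v$ and apply (F4). This gives
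$$\mathbb ED=\frac1{2(d-1)}\int_0^1\sum_\mu|w_\mu|^2\,\mathbb E\big[(1-(t^\mu)^2)\,f_v''(\sqrt v\,S)\big]\,dv .$$
We have $|f_v''|\le C(1-v)^{-1/2}$, and $f_v''$ is Lipschitz for each $v<1$. By the coupling in (F1) and dominated convergence, we may replace the $t^\mu$ by Gaussians, changing the integral by $o(1)$ uniformly. Two Gaussian integrations by parts then turn the integrand into $-v\sum_\mu|w_\mu|^4\,\partial_{b'}^4\mathbb Ef(|w|G-b')$. ∎

For the fluctuation we include a source $\theta\in[0,1]$, which will be used to measure $A$. Assume $k>0$. Set $F_\theta(x)=F(x)+\theta x$ and $Q_\theta=Q+2\theta m_*+\theta^2$. For $\rho\in[0,1]$ define
$$L_\theta(\rho)^2=\max_{\rho\le q\le1}\frac{q-\rho}{Q_\theta(q)},\qquad\mathcal G_\theta(\rho)=\sqrt{(q_0-\rho)Q_\theta(q_0)}+\int_{q_0}^1\sqrt{Q'(q)}\,dq,$$
where $q_0$ is the maximizer.

**Lemma 4** (Gain from the other charts). Prescribe a number of blocks of a unit vector $w$, including the first. Suppose this number does not depend on $N$, and let $\rho$ be their total squared norm. Maximizing over the other blocks,
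$$\mathbb E\max_wZ_{F_\theta}(w,0)=\sqrt\gamma\,\big(\mathcal G_\theta(\rho)+o(1)\big),$$
with an error uniform in the prescribed blocks. The function $\mathcal G_\theta$ is continuous on $[0,1]$, and for $\rho<1$
$$\partial_\rho\mathcal G_\theta=-\frac1{2L_\theta},\qquad\partial_\theta\mathcal G_\theta=(m_*+\theta)L_\theta .\tag{6}$$

The proof is in App. B. The two gains combine into
$$P_\theta(\rho)=\frac k4\rho^2+\sqrt a\;\mathcal G_\theta(\rho).$$

**Proposition 2** (Limiting potential). Let $k>0$ and $r^2/R^2\to\rho\in[0,1)$. With probability tending to one, and in expectation,
$$P_\theta(\rho)-o(1)\le\frac dR\Big[\max_z\big(\Lambda(z)+\theta z\cdot\bar\xi\big)-\Psi(R^2)\Big]\le\max_{0\le\sigma\le1-\rho}\Big[P_\theta(\rho+\sigma)-\frac k2\rho\sigma\Big]+o(1).$$

*Proof.* By Lemma 3 and (F3), moving $(w,b')$ by $o(1)$ near $|w|=R$ changes $D+\theta z\cdot\bar\xi$ by $o(1/d)$. We claim that
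$$\max_z(\Lambda+\theta z\cdot\bar\xi)=\Psi(R^2)+\max_{z:\,|w|=R}\big[D(w,b)+\theta z\cdot\bar\xi\big]+o(1/d).\tag{7}$$
For "$\le$", take a maximizer, which has $|w|=R+o(1)$ by (5). Insert the $\mathsf m$ that is optimal for $\Psi(|w|^2)$, use $\Psi\le\Psi(R^2)$, and rescale $z$ so that $|w|=R$. For "$\ge$", restrict to $|w|=R$. Bound the deterministic part at $\mathsf m_z$ from below by its minimum, and use $\ell\mathsf m_z=b+o(1)$.

Write $w=R\hat w$. Since $\partial_b^4\mathbb Ef(RG-b)=-k/R^3$ and $\frac1N\sum_it_i\to0$, the bracket in (7) equals
$$R\Big[\frac k{4d}\sum_\mu|\hat w_\mu|^4+Z_{F_\theta}(\hat w,0)\Big]+o(1/d).$$
Keeping only $\mu=1$ in the sum and applying Lemma 4 proves the lower bound.

For the upper bound, fix an integer $j$. Let $\sigma$ be the total squared norm of the $j$ largest blocks with $\mu\ge2$. Then
$$\sum_\mu|\hat w_\mu|^4\le\rho^2+\sigma^2+1/j+o(1).$$
There are at most $K^j$ choices for the indices of these blocks. By (F3), their values can be restricted to a net whose size does not depend on $N$, at a cost that is an arbitrarily small multiple of $\sqrt\gamma$.

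For each choice, the maximum of $Z_{F_\theta}$ over the remaining blocks is a $C/\sqrt N$-Lipschitz function of the disorder. By (F1) it concentrates exponentially in $N$ around its mean, which is $\sqrt\gamma\,(\mathcal G_\theta(\rho+\sigma)+o(1))$. A union bound, followed by $j\to\infty$, gives the upper bound.

The bounds pass to expectations because the maximum is at most $C(1+\Gamma)$ in absolute value. ∎

### 3.3 The critical storage

For $k>0$, the identity $\max_{0\le\rho\le q}\rho^2(q-\rho)=4q^3/27$ and (6) give
$$a_c=\max_\rho k^2\rho^2L_0(\rho)^2,\qquad P_\theta'(\rho)=\frac{k\rho L_\theta(\rho)-\sqrt a}{2L_\theta(\rho)}.\tag{8}$$

*Proof of Theorem 1.* **Retrieval below $a_c$.** By compactness, it suffices to treat a sequence with $\alpha d^3\to a\in[0,a_c)$. Then $k>0$, and by (8) there is $\rho\in(0,1)$ with $P_0'(\rho)>0$. It follows that
$$\max_\sigma\Big[P_0(\rho+\sigma)-\frac k2\rho\sigma\Big]<\max_{[\rho,1]}P_0 ,$$
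since the inequality is strict both at $\sigma=0$ and at each $\sigma>0$.

Choose $\rho'\in(\rho,1)$ such that $P_0(\rho')$ exceeds the left side. By Lemma 2 and Proposition 2, for large $d$,
$$\liminf_{N\to\infty}\big[\mathcal V_N(R\sqrt{\rho'})-\mathcal V_N(R\sqrt\rho)\big]\ge c/d>0 .$$

**No retrieval above $a_c$.** Suppose that the network retrieves along a sequence $d\to\infty$ with $\alpha d^3\to a\in(a_c,\infty]$. In regime (I), choose a noise $\tau_d\in(0,d^{-2}]$ at which it still retrieves. Take $r,\bar m,A,B$ from Proposition 1, and pass to a subsequence on which $r$ converges.

*Step 1: the activity stays positive.* If $\ell=0$, then $\bar m\ge1/2$. Otherwise we are in regime (I), and we test $\mathcal E_r$ on two configurations.

- The fully active configuration has mean $(\gamma-\ell)/2$ as $N\to\infty$.
- Activating the neurons whose first coordinate of $\xi_i$ exceeds $\sqrt{\ell+1}$ gives a mean of at least $\frac12\mathbb P(t>\sqrt{\ell+1})^2$.

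Thus $\mathbb E\max\mathcal E_r\ge c(1+\gamma)$ for large $d$, with $c>0$ depending only on $\ell$. The entropy per neuron is at most $\ln2$, so by (F2)
$$c(1+\gamma)-\tau_d\ln2\le\limsup_N\langle\mathcal E_r\rangle\le C(1+\gamma)\sqrt{\bar m}.$$
Hence $\bar m$ is bounded below. By (3), we conclude that $a<\infty$ and that $B$ is bounded away from zero.

*Step 2: evaluation of $B$.* Draw $z$ as in Lemma 2, so that $z\cdot\bar\xi\to A$ in probability. The perturbation $\Delta_N$ is $o(N)$, so exponentially unlikely events remain unlikely. In particular, item 1 of Lemma 2 and (5) apply.

The coefficients $(1-t_i^2)g_i$ have bounded second moments. By item 2 of Lemma 2 and Hoeffding's inequality, we may therefore replace $s_i$ by $f'(y_i\cdot w-\ell\mathsf m_z)$ when computing $B$ and $\bar m$.

Let $v=\bar\xi/\sqrt\gamma$. Then $|v|\to1$ and $g_i=\xi_i\cdot v+o(1)$. Apply (F1) and (F3) to sines and cosines. This shows that the empirical law of $(t_i,g_i,y_i\cdot w)$ is weakly $o(1)$-close to that of a centred Gaussian triple $(t,g,h)$, uniformly over bounded $z$. In this triple $t$ and $g$ are independent and standard, and
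$$\mathbb Eh^2=|w|^2,\qquad\mathbb E[th]=r,\qquad\mathbb E[gh]=z\cdot v+o(1).$$
The second-moment bound lets us truncate $(1-t_i^2)g_i$. The limiting $f'$ is bounded with at most one jump, and $h$ is nondegenerate. So we may pass to Gaussian expectations.

If $\lim r\ge R$, then $z=o(1)$ by (5). In that case $g$ is asymptotically independent of $(t,h)$, so $B\to0$, contrary to Step 1. Hence $r^2/R^2\to\rho<1$.

With $G=h/R$, Gaussian regression gives, in the limit,
$$\mathbb E[(1-t^2)g\mid G]=\rho\,\frac{z\cdot v}R\,(3G-G^3).$$
Therefore $B=k\rho A/(R\sqrt\gamma)+o(1)$ and $\bar m=m_*+o(1)$. Inequality (3) becomes
$$\sqrt a\;m_*\le k\rho\,\frac A{R\sqrt\gamma}+o(1).\tag{9}$$
Since $a>0$ and $A>0$, this is already a contradiction if $k\le0$.

*Step 3: evaluation of $A$.* Let $k>0$. Because $L_\theta\le L_0$ and $a>a_c$, (8) shows that every $P_\theta$ is decreasing. The two bounds in Proposition 2 then coincide.

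A typical $z$ satisfies $\Lambda(z)\ge\max\Lambda-o(1/d)$ and $z\cdot\bar\xi\to A$. Hence, for $\theta\in(0,1]$,
$$\theta A\le\max_z(\Lambda+\theta z\cdot\bar\xi)-\max\Lambda+o(1/d)=\frac{R\sqrt a}d\big[\mathcal G_\theta(\rho)-\mathcal G_0(\rho)\big]+o(1/d).$$
Let $d\to\infty$ and then $\theta\to0$. By (6), $\limsup A/\sqrt\gamma\le Rm_*L_0(\rho)$. Inserting this in (9) gives
$$\sqrt a\le k\rho L_0(\rho)\le\sqrt{a_c},$$
which contradicts $a>a_c$. ∎

## 4 Conclusions

In high dimension, retrieval in the Battaglia–Treves network is decided by a quartic gain competing with a spherical spin glass, and the critical load is $a_c/d^3$ to leading order. At the critical overlap, that spin glass is replica symmetric if the maximum in (2) is at $q=1$, and has full replica symmetry breaking otherwise (App. B). At zero noise $Q'(1)=\infty$, so the second case occurs whenever $a_c>0$.

The results have three limitations. They concern free-energy barriers, and do not rule out transient or isolated metastable recall above $a_c$. At fixed $d$ we obtain bounds rather than the exact capacity. Finally, we have proved Lemma 1 only when $\tau=0$ or $\ell=0$, so the case of noise and excess inhibition together remains open.

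## Appendix A. Proof of Lemma 1

**The function $\Psi$.** If $\ell=0$, then $2\Psi'(u)+1$ is the density at zero of $\sqrt u\,G$ plus $\tau$ times an independent logistic variable. This decreases strictly from $1/(4\tau)>1$ to $0$, where $1/0=\infty$.

If $\tau=0<\ell$, the minimizer in (1) is $\mathsf m=\bar\Phi(\vartheta)$, with $\vartheta=\ell\mathsf m/\sqrt u$. Thus $\sqrt u=\ell\bar\Phi(\vartheta)/\vartheta$, and $\vartheta$ decreases from $\infty$ to $0$ as $u$ increases. Consequently
$$2\Psi'(u)+1=\frac{\varphi(\vartheta)}{\sqrt u}=\frac{\vartheta\varphi(\vartheta)}{\ell\,\bar\Phi(\vartheta)}$$
decreases strictly from $\infty$ to $0$. This proves the claims on $\Psi$. It also identifies $b/R$ with the $\vartheta$ of Corollary 1.

**Concavity in regime (I).** Here $k>0$ means $\vartheta<1$, so $m_*=\bar\Phi(\vartheta)>1/9$. Write $Q=\sum_jc_jq^j$, with $c_0=m_*^2$ and $\sum_jc_j=m_*$. For $q\le1/3$,
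$$qQ'(q)-Q(q)=\sum_j(j-1)c_jq^j\le-m_*^2+m_*/9<0 .$$
So it suffices to prove concavity on $[1/3,1)$.

We have $Q'(q)=e^{-\vartheta^2/(1+q)}/(2\pi\sqrt{1-q^2})$. Put $\phi=(Q')^{-1/2}$ and $y=\vartheta^2(1-q)/(1+q)$, so that $y\le1/2$ on this interval. Differentiating twice,
$$4(1-q^2)^2\,\frac{\phi''}\phi=-2-q^2+(4-2q)y+y^2\le-2-\frac19+\frac53+\frac14<0 .$$

**Regime (II).** The function $F''$ is even and strictly decreasing in $|x|$. Hence $k=\mathbb E[(1-G^2)F''(G)]>0$.

The logistic law is a scale mixture of centred Gaussians [18]. It follows that $Q(q)=\frac14+\frac1{2\pi}\mathbb E\arcsin(cq)$ for a random $c\in(0,1)$. So $Q'$ is a positive mixture of the functions $J(q)=(1-c^2q^2)^{-1/2}$, each of which has $J^{-1/2}$ concave. Concavity of $J^{-1/2}$ is equivalent to
$$\begin{pmatrix}J&J'\\J'&\frac23J''\end{pmatrix}\succeq0,$$
and this condition is preserved by mixtures. ∎

## Appendix B. The spherical spin glass: proof of Lemma 4

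The case $\rho=1$ is trivial, so let $\rho<1$. Let $n$ be the number of free coordinates, so that $n/N\to\gamma$. Put $\zeta(q)=\operatorname{Cov}(F_\theta(G),F_\theta(G_q))$. Then $\zeta'=Q_\theta$.

**Gaussian replacement.** Let $Z_i(w)=F_\theta(y_i\cdot w)-\mathbb EF_\theta(y_i\cdot w)$. These processes are independent and uniformly subgaussian. By the coupling in (F1), their covariance is $\zeta(w\cdot w')+O(d^{-1/2})$, uniformly.

Take a $\delta$-net $\mathcal S$ of the free sphere with at most $(3/\delta)^n$ points. Fix $\kappa>0$ and set $\epsilon=\kappa\sqrt{n/N}$. By (F3), the quantity
$$\frac1{\kappa n}\,\mathbb E\ln\sum_{w\in\mathcal S}\exp\Big(\epsilon\sum_iZ_i(w)\Big)\tag{10}$$
is within $C\sqrt\delta+\kappa^{-1}\ln(3/\delta)$ of $(nN)^{-1/2}\,\mathbb E\max_w\sum_iZ_i(w)$. The same holds if the $Z_i$ are centred Gaussian processes with covariance $\zeta(w\cdot w')$.

For a probability measure $\nu$ on $\mathcal S$ independent of $Z_i$, and for $\epsilon\le1$,
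$$\mathbb E\ln\nu(e^{\epsilon Z_i})=\frac{\epsilon^2}2\,\mathbb E\big[\nu(Z_i^2)-\nu(Z_i)^2\big]+O(\epsilon^3).$$
Indeed, the third derivative in $\epsilon$ is at most $8\,\nu(|Z_i|^3e^{\epsilon Z_i})\,\nu(e^{-\epsilon Z_i})$ in absolute value, and this has bounded expectation.

Replacing the $Z_i$ by the Gaussian processes one at a time therefore changes (10) by $O(\kappa d^{-1/2}+\kappa^2\sqrt\gamma)$. Let $N\to\infty$, $d\to\infty$, $\kappa\to\infty$ and $\delta\to0$, in this order. It remains to compute $\lim n^{-1}\mathbb E\max\mathcal H$, where $\mathcal H$ is the centred Gaussian process on the unit sphere of $\mathbb R^n$ with covariance $n\chi(v\cdot v')$ and
$$\chi(u)=\zeta(\rho+(1-\rho)u).$$

**Ground state.** For a polynomial $\chi$ with nonnegative coefficients, Theorem 1 of [14] states that this limit is
$$\inf_\phi\ \frac12\Big[\chi'(0)\phi(0)+\int_0^1\Big(\chi''\phi+\frac1\phi\Big)\Big].$$
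The infimum is over continuous, positive, nonincreasing, concave $\phi$ on $[0,1]$. In the notation of [14], $\phi(u)=L-\int_0^u\alpha$. By rotation invariance, the linear term of $\chi$ acts as an external field with $h^2=\chi'(0)$.

Our $\chi$ is a power series with $\chi'(0)>0$ and $\chi'(1)<\infty$. Discarding a tail $\tilde\chi$ changes $n^{-1}\mathbb E\max\mathcal H$ by at most $C\sqrt{\tilde\chi'(1)}$, by the Sudakov–Fernique inequality. It changes the infimum by $O(\tilde\chi'(1))$, because $\chi'(0)>0$ bounds $\phi(0)$ for near-minimizers. So the formula applies to our $\chi$. After a change of variables it reads
$$\inf_\phi\ \frac12\Big[Q_\theta(\rho)\phi(\rho)+\int_\rho^1\Big(Q'\phi+\frac1\phi\Big)dq\Big].\tag{11}$$

We evaluate (11) as in Propositions 1 and 2 of [14], using concavity only on $[q_0,1]$. Write $L=L_\theta(\rho)$ and $J(q)=Q_\theta(q)-(q-\rho)/L^2$. Then $J\ge0$ and $J(q_0)=0$.

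On $[q_0,1]$ use $Q'\phi+1/\phi\ge2\sqrt{Q'}$. On $[\rho,q_0]$ use $1/\phi\ge2/L-\phi/L^2$, together with
$$Q_\theta(\rho)\phi(\rho)+\int_\rho^{q_0}J'\phi=-\int_\rho^{q_0}J\phi'\ge0 .$$
These inequalities show that (11) is at least $\mathcal G_\theta(\rho)$. They are equalities when $\phi=L$ on $[\rho,q_0]$ and $\phi=(Q')^{-1/2}$ on $(q_0,1]$.

If $q_0=1$, this $\phi$ is constant, which is the replica-symmetric case. If $q_0<1$, then $(q_0-\rho)Q'(q_0)=Q_\theta(q_0)$. This gives $L=Q'(q_0)^{-1/2}$ and $q_0Q'(q_0)\ge Q(q_0)$. By Lemma 1, $\phi$ is then continuous, nonincreasing and concave, which is the case of full symmetry breaking. If $\phi(1)=0$, add a constant and let it tend to zero. Thus (11) equals $\mathcal G_\theta(\rho)$.

**Derivatives.** The function $(q-\rho)Q'(q)-Q_\theta(q)$ is negative at $q=\rho$, and its derivative $(q-\rho)Q''(q)$ is positive for $q>\rho$. Hence $q_0$ is unique and locally Lipschitz in $(\rho,\theta)$. When $q_0<1$, the expression defining $\mathcal G_\theta$ has zero derivative in $q_0$. We may therefore differentiate at fixed $q_0$, which gives (6). Finally, $\mathcal G_\theta(\rho)\to0$ as $\rho\to1$. ∎

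## Appendix C. The replica-symmetric equations: proof of Corollary 2

At $\beta=\infty$ and $\lambda=1$, the self-consistency equations of [2, Corollary 1] become, in our units,
$$r=\mathbb E[t\,\mathbf 1_{h>0}],\qquad\bar q=\mathbb P(h>0),\qquad\nu C=\mathbb E[G\,\mathbf 1_{h>0}],$$
$$h=rt+\nu\Big(G+\sqrt{\gamma/(4\bar q)}\Big),\qquad\nu=\frac{\sqrt{\gamma\bar q}}{1-C}.$$
Here $t$ and $G$ are independent. The letter $C$ now denotes the susceptibility of [2], and $C<1$ is needed for the RS free energy to be defined. Note that $\bar q\ge1/2$.

If $r\ne0$, applying (F4) to the first equation gives $\nu=\mathbb E[T(t)\,G\,\mathbf 1_{h>0}]$. Subtracting the third equation,
$$(d-1)\sqrt{\gamma\bar q}=\mathbb E[(1-t^2)\,G\,\mathbf 1_{h>0}].$$

Suppose that such solutions exist along a sequence $d\to\infty$ with $\gamma d^2\to a<\infty$. Pass to a subsequence on which $r^2/(r^2+\nu^2)\to\rho$. Then $t$ becomes Gaussian and $\bar q\to1/2$, so the last identity tends to
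$$\sqrt{a/2}=\frac{\rho\sqrt{1-\rho}}{\sqrt{2\pi}} .$$
Hence $a=\rho^2(1-\rho)/\pi\le4/(27\pi)$.

On the other hand, $q^3/(\pi-\arccos q)$ equals $1/\pi$ at $q=1$ and has derivative $-\infty$ there. So $a_c>4/(27\pi)$, and Theorem 1 gives retrieval throughout $I$. ∎

## References

1. F. P. Battaglia, A. Treves, *Attractor neural networks storing multiple space representations: a model for hippocampal place fields*, Phys. Rev. E 58 (1998).
2. M. S. Centonze, A. Treves, E. Agliari, A. Barra, *Guerra interpolation for place cells*, arXiv:2408.13856.
3. M. S. Centonze, *Hebbian Field Networks: a theoretical framework for geometric attractors*, arXiv:2612.12022.
4. A. Barra, M. S. Centonze, M. Marra Solazzo, D. Tantari, *On the supra-linear storage in dense networks of grid and place cells*, arXiv:2511.02441.
5. F. Nicoletti, F. D'Amico, M. Negri, *Statistical mechanics of vector Hopfield network near and above saturation* (2025).
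6. C. M. Newman, *Memory capacity in neural network models: rigorous lower bounds*, Neural Networks 1 (1988).
7. H. Steffan, R. Kühn, *Replica symmetry breaking in attractor neural network models*, Z. Phys. B 95 (1994).
8. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.
9. A. Alessandrelli, A. Fachechi, *Towards equilibrium physics of the Hopfield model*, arXiv:2612.23419.
10. L. Leuzzi, A. Patti, F. Ricci-Tersenghi, *A generalized Hopfield model to store and retrieve mismatched memory patterns*, arXiv:2204.04520.
11. D. Bollé, Th. M. Nieuwenhuizen, I. Pérez Castillo, T. Verbeiren, *A spherical Hopfield model*, J. Phys. A 36 (2003).
12. A. Dembo, A. Montanari, S. Sen, *Extremal cuts of sparse random graphs*, Ann. Probab. 45 (2017).
13. S. Sen, *Optimization on sparse random hypergraphs and spin glasses*, Random Structures Algorithms 53 (2018).
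14. W.-K. Chen, A. Sen, *Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models*, Comm. Math. Phys. 350 (2017), arXiv:1512.08492.
15. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
16. M. Ledoux, *The Concentration of Measure Phenomenon*, AMS (2001).
17. D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer (2013), Chapter 3.
18. L. A. Stefanski, *A normal scale mixture representation of the logistic distribution*, Statist. Probab. Lett. 11 (1991).
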